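# Content-Addressable Memory at the Information Bound Has an Unavoidable Cliff

Claude

*Autonomous unpublished manuscript*

## Abstract

An ideal content-addressable memory (CAM) would divide its storage among however many patterns it holds, and return each pattern's share when given a partial cue. Sharma, Chandra and Fiete called this a CAM continuum and proposed a network that approximates it. We determine exactly how far the ideal continuum extends, over all architectures and learning rules. Store $P$ random patterns of $N$ bits using $b\to\infty$ nats per pattern, and let a cue reveal a fraction $p$ of the bits. If $b$ is above $b_c=\frac{1-p}{p}\log(P/N)$, then $(1-o(1))b$ nats can be recalled about the missing bits of almost every pattern. If $b$ is below $b_c$ by any fixed factor, however close to one, every memory loses at least a fraction $\gamma(p)>0$ that depends only on $p$. The optimal total information therefore drops discontinuously. The threshold holds from barely superlinear to exponential numbers of patterns, and for sparse cues the efficiency beyond it is $O(p)$. The proof shows that a nearly optimal memory must organize its patterns around a scaffold, and then counts the scaffold's states.

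## 1. Introduction

A content-addressable memory completes a stored pattern from a fragment of it. The Hopfield network does this well up to a critical load, beyond which retrieval fails for all patterns together (Hopfield, 1982; Amit et al., 1985). Human memory seems to behave differently: as memories accumulate, each becomes less detailed.

Sharma et al. (2022) made this contrast into a design goal. The number of synapses bounds the total information that a network can return. A *CAM continuum* should stay near this bound at every load, with every pattern partly recalled and no *memory cliff*. Their network, MESH, attaches patterns to a fixed scaffold of internal states, an idea later developed into a model of the hippocampus (Chandra et al., 2025). Their reconstruction theorem assumes clean cues and no more patterns than there are bits in a pattern. This leaves a basic question open. Is the cliff a defect of particular networks, or is it forced by addressing memories through their content?

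We show that it is forced, and we locate it. Consider memories with $B$ nats of storage and cues that reveal a fraction $p$ of the $N$ bits. The information bound is attainable, with leading constant one, up to

$$P_c=\frac{p}{1-p}\cdot\frac{B}{\log(B/N)}$$

patterns. At $P_c$, the best possible total information falls by a constant factor. The impossibility result allows any encoder and any readout, with unlimited computation.

Section 2 reviews earlier bounds and Section 3 states the main result. Section 4 gives memories that reach the cliff, and Section 5 explains why none can pass it. Section 6 shows that the loss is almost complete for sparse cues. The proofs are in the Appendix.

## 2. Existing Bounds Do Not Locate the End of the Continuum

Most capacity results concern a specified architecture. These include results for pairwise networks (Gardner, 1988) and dense associative memories (Krotov & Hopfield, 2016). Recent work gives sharp thresholds for linear associative memories (Barnfield et al., 2026; Giorlandino et al., 2026) and studies their behavior above the critical load (Lee et al., 2026). Such results do not exclude a better architecture.

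Architecture-free bounds have addressed other tasks. Gripon & Rabbat (2013) study exact completion of erased words. Tuncel & Gündüz (2014) characterize storage and distortion when the index of the queried entry must also be identified. Goswami et al. (2017) bound the space needed for approximate membership of nearby queries, and Guo & Li (2026) give a rate-distortion theorem for membership testing. A CAM continuum need neither identify an entry nor reconstruct it fully, and may superpose all entries in shared storage.

Our proof is closest to work that decomposes a measure into nearly independent components (Austin, 2018; Eldan, 2018), and to stability results for entropy inequalities (Eldan et al., 2020). We need errors that are small compared with $b$, which may be far smaller than $N$. We also need the exact exponential number of components for a measure that is a *fixed* distance from extremal. The second requirement is what produces a discontinuity, and the sharpening argument of Section 5 is our main new tool for meeting it. To our knowledge, neither the threshold nor the discontinuity has appeared in the literature.

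## 3. The Optimal CAM Continuum Ends in a Cliff

Logarithms are natural and $p\in(0,1)$ is fixed. The patterns $X^1,\dots,X^P$ are independent and uniform on $\{-1,1\}^N$. A memory with budget $B$ maps them, possibly at random, to a state $M$ in a fixed set of size at most $e^B$. Write $b=B/P$.

A *cue* for $x$ reveals a random set $S$ that contains each coordinate independently with probability $p$. We write it as $y\in\{-1,0,1\}^N$, with $y_i=x_i$ on $S$ and $y_i=0$ elsewhere. For each hidden bit, the readout returns a graded prediction $m_i(M,y)\in[-1,1]$. The information recalled about $x$ is

$$R(M,x)=\mathbb E_S\sum_{i\notin S}\log\big(1+m_i(M,y)\,x_i\big).$$

Abstaining on a bit scores zero, and recovering it with certainty scores $\log 2$. For the Bayes readout, the mean of $R$ is the sum over hidden bits of the mutual information between the bit and its prediction. This is the bitwise measure of Sharma et al. (2022), adapted to graded outputs and giving no credit for copying the cue.

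Let $P$ and $b$ depend on $N\to\infty$, and let $J$ be uniform on $\{1,\dots,P\}$. A sequence of memories *achieves efficiency $\eta$* if

$$\Pr\big[R(M,X^J)\ge \eta b\big]\to1 .$$

Thus almost every pattern must be recalled in this much detail. Let $\eta^*$ be the supremum of achievable efficiencies. The information bound is $\eta^*\le1$, and the ideal continuum is $\eta^*=1$.

**Theorem 3.1.** *For every $p\in(0,1)$ there is $\gamma(p)>0$ with the following property. Suppose $b\to\infty$ and $b\le(1-p)N\log2$. Fix any $\varepsilon\in(0,1)$ and put*

$$b_c=\frac{1-p}{p}\,\log\frac PN .$$

*(a) If $b\ge(1+\varepsilon)b_c$, then $\eta^*=1$.*

*(b) If $b\le(1-\varepsilon)b_c$, then $\eta^*\le1-\gamma(p)$.*

The upper limit on $b$ is the entropy of the hidden bits. The constant $\gamma(p)$ does not depend on $\varepsilon$ or on how $P$ grows, so the efficiency jumps at $b_c$. Holding the budget fixed and varying the load gives the following form.

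**Corollary 3.2.** *Suppose $B/N\to\infty$, $P=o(B)$ and $P\ge B/((1-p)N\log2)$. Then $\eta^*=1$ if $P\le(1-\varepsilon)P_c$, and $\eta^*\le1-\gamma(p)$ if $P\ge(1+\varepsilon)P_c$.*

Indeed, $b$ decreases and $b_c$ increases with $P$, and $b\sim b_c$ at $P=P_c$. For example, a memory of $N^2$ nats meets the cliff at $pN^2/((1-p)\log N)$ patterns. MESH was analyzed for $P\le N$, where $b_c\le0$ and the obstruction does not arise.

## 4. A Fixed Scaffold Attains the Bound up to the Cliff

Call the first $k$ bits of a pattern its *address*. The $2^k$ addresses form a fixed scaffold. Attach to each address a noisy Hebbian sum of the remaining bits of its patterns. Given a cue, select the compatible address whose weights best match the revealed bits. Then use those weights to predict the hidden bits.

This construction explains the threshold. One weight vector can serve about $N$ patterns, so we need $k\log2\ge\log(P/N)$. The cue leaves $(1-p)k\log2$ nats of the address unknown, and matching supplies $pb$ nats of evidence. Both requirements can be met when $b>b_c$. The completed address then contributes $pb$ nats of recall, and the weights contribute the other $(1-p)b$.

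We analyze the same design with interactions of any order $d$ in Appendix B.1.

**Theorem 4.1.** *Fix an integer $d\ge1$ and $\varepsilon\in(0,1)$. Suppose $b\to\infty$, $b=O(\log N)$ and $\log(P/N^d)\le(1-\varepsilon)p^db/(1-p)$. Then*

$$\eta^*\ge p^d+d(1-p)p^{d-1}.$$

For $d=1$ the right side is one. Larger budgets need only fingerprints of the addresses (Appendix B.2).

**Lemma 4.2.** *If $b\to\infty$ and $(1+\varepsilon)\frac{1-p}{p}\log P\le b\le(1-p)N\log2$, then $\eta^*\ge1$.*

These results give the achievability in Theorem 3.1(a). If $b\ge(1+\varepsilon/2)\frac{1-p}{p}\log P$, apply Lemma 4.2. Otherwise the hypothesis $b\ge(1+\varepsilon)b_c$ forces $\log P=O(\log N)$, hence $b=O(\log N)$, and Theorem 4.1 applies with $d=1$.

The ingredients have precedents. The separation of scaffold and content comes from MESH, and searching the buckets compatible with a query comes from Rivest (1976) and Panigrahy (2006). Fingerprints are due to Carter et al. (1978). We store the noisy weights by rejection sampling, as in Harsha et al. (2010).

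## 5. Efficient Recall Forces a Scaffold

Let $U$ be the uniform law on patterns, and let $Y_t$ denote a cue for $X$ with reveal probability $t$, so that $Y_1=X$. For a *template* $u\in[-1,1]^N$, define

$$L_u(y)=\sum_i\log(1+u_iy_i).$$

This is the log-likelihood ratio of independent bits with means $u$ against uniform bits.

We first replace the memory by a single distribution. Property (H3) below says that much fewer than $P/N$ templates cannot fit random patterns, even when the templates are chosen after seeing them.

**Lemma 5.1.** *Suppose $b\to\infty$ and efficiency $\eta>0$ is achieved. Fix $\alpha\in(0,1)$ and $t\in(0,1]$, and put $\beta=(1+\alpha)b$ and $H=(1-\alpha)\log(P/N)$. For large $N$ there are a memory state $M$ and a law $\nu$ on patterns such that:*

*(H1) $\nu\le e^\beta U$.*

*(H2) $R(M,x)\ge\eta b$ for every $x$ in the support of $\nu$.*

*(H3) If $P/N\to\infty$, then for $X\sim\nu$, uniformly over real $a$ and sets $\mathcal D$ of at most $e^H$ templates,*

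$$\Pr\Big[\max_{u\in\mathcal D}L_u(Y_t)\ge a\Big]\le\frac4\alpha|\mathcal D|e^{-a}+o(1).$$

The proof, which also gives $\eta^*\le1$, is in Appendix C.1.

Now assume $b\le(1-\varepsilon)b_c$, take $t=1$, and put

$$s=\frac{p\beta}{1-p},\qquad\text{so that}\qquad s=p(\beta+s).$$

For sufficiently small $\alpha$ there is a fixed $\varepsilon'\in(0,1/8]$ with

$$H\ge s+\varepsilon'\beta. \tag{1}$$

Let $\pi$ be the joint law of $(X,Y_p)$ for $X\sim\nu$. Let $K=K(p)$ be the constant fixed in Appendix C.2. Norms of vectors are Euclidean.

**Definition 5.2.** An *$r$-scaffold* consists, for all large $N$, of:

- a set $\mathcal D$ of at most $e^{K\beta}$ templates, each with $|u|^2\le K\beta$;
- a set $\Gamma$ of pattern–cue pairs with $\liminf\pi(\Gamma)>0$;
- a template $u(x)\in\mathcal D$ for each pattern that occurs in $\Gamma$.

They must satisfy:

(S1) $L_{u(x)}(x)\ge s+\beta/2$ for each such pattern.

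(S2) $|u(x)-u(x')|\le r\sqrt\beta$ whenever $(x,y),(x',y)\in\Gamma$.

So each pattern fits its template, and a cue determines the template to relative precision $r$. The next two results assume (H1)–(H3) and (1).

**Lemma 5.3.** *There are $C,\delta_0>0$, depending only on $p$, such that if $\eta b\ge(1-\delta)\beta$ for a fixed $\delta\in(0,\delta_0]$, then $\nu$ has a $C\delta^{1/4}$-scaffold.*

**Theorem 5.4.** *There is $r_0>0$, depending only on $p$, such that an $r$-scaffold with $r\le r_0$ yields an $(r/2)$-scaffold. There is also $r_1=r_1(p,\varepsilon')>0$ such that no $r$-scaffold with $r\le r_1$ exists.*

These are proved in Appendices C.2 and C.3. The idea of Theorem 5.4 is to grow a ball of templates by following shared cues. Shearer's inequality drives the logarithm of its mass geometrically fast toward $-s$, while (H3) keeps it below $-s$. The ball is therefore extremely close to equality in Shearer's inequality, and so is described by very few product measures. A cue distinguishes these with much better precision than we started with.

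**Proof of Theorem 3.1(b).** Choose $\delta\le\delta_0$ with $C\delta^{1/4}\le r_0$, and set $\gamma(p)=\delta/2$. Suppose efficiency $1-\gamma(p)$ is achieved. Take $\alpha\le\delta/2$ small enough for (1). Then $\eta b\ge(1-\delta)\beta$, so Lemma 5.3 gives an $r_0$-scaffold. Finitely many halvings give an $r$-scaffold with $r\le r_1$, a contradiction. ∎

The distance $\varepsilon$ from the threshold affects how many halvings are needed. It does not affect the efficiency needed to start them.

## 6. Sparse Cues

When the cue reveals few bits, almost all of the efficiency is lost beyond the threshold.

**Theorem 6.1.** *If $b\to\infty$ and $b\le(1-\varepsilon)b_c$, then $\eta^*\le100\,p/\varepsilon^3$. If also $P\le N^2$, then $\eta^*\ge2p-p^2$.*

The upper bound is proved in Appendix D, and the lower bound is Theorem 4.1 with $d=2$. The order $p$ is therefore sharp, and the transition becomes all-or-nothing as $p\to0$. The lower bound also shows that $\gamma(p)\le(1-p)^2$. In particular, Theorem 3.1(b) cannot in general be strengthened to $\eta^*=0$.

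## 7. Discussion

The ideal continuum exists over a wide range of loads, and the scaffold principle attains it. Beyond $P_c$, a memory must either accept a discontinuous loss of total information or stop giving almost every pattern its share.

We have not determined the exact height of the cliff, and our proof gives only a small constant $\gamma(p)$. We conjecture that the best constant is $(1-p)^2$, and that the efficiency beyond the cliff is zero when $P$ is superpolynomial in $N$.

Our constructions are designed for a given load, and their storage step is not computationally efficient. Attaining the bound with one network and a local online rule remains open, as does the corresponding threshold for cues with flipped bits. The impossibility results already apply to online networks with finitely many states.

# Appendix

Appendix A collects the information-theoretic tools. Appendix B analyzes the constructions, Appendix C proves the results behind the cliff, and Appendix D treats sparse cues. "With high probability" means with probability $1-o(1)$ as $N\to\infty$. The Hoeffding, Efron–Stein, Rosenthal, hypercontractive and Vapnik–Chervonenkis inequalities are used in their standard forms (Boucheron et al., 2013).

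## A. Tools and Information Measures

### A.1. The Information Profile

Let $X\sim\nu$, and let $U_t$ be the law of a cue for a uniform pattern at reveal probability $t$. For a cue $y$ with revealed set $S$, put $f(y)=2^{|S|}\Pr[X_S=y_S]$. This is the density of $Y_t$ with respect to $U_t$. The *profile* of $\nu$ is the relative entropy

$$h(t)=\mathbb E\log f(Y_t).$$

For every coordinate $i$, let $v^S_i=\mathbb E[X_i\mid X_{S\setminus i}]$. The vector $v^S$ is a function of the cue. Put

$$\psi(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).$$

Then $m^2/2\le\psi(m)\le m^2$ and $\psi''\ge1$.

Revealing coordinate $i$ multiplies $f$ by $1+v_i^SX_i$. Differentiating the law of $S$ therefore gives

$$h'(t)=\sum_i\mathbb E\,\psi(v_i^S).$$

If $S\subseteq S'$ have reveal probabilities $t\le t'$, the tower property and $\psi''\ge1$ give

$$\mathbb E|v^{S'}-v^S|^2\le2\big(h'(t')-h'(t)\big). \tag{2}$$

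So $h$ is convex and nondecreasing, with $h(0)=0$. In particular,

$$h(t)\le t\,h(1),\qquad(1-t)h'(t)\le h(1)-h(t). \tag{3}$$

The first of these is Shearer's inequality.

The prediction with the largest expected score on a hidden bit is $v_i^S$. Hence, for every fixed memory state and every $\nu$,

$$\mathbb E_\nu R(M,X)\le(1-p)h'(p). \tag{4}$$

An *observation* is a random variable $G$ jointly distributed with $X$, with $S$ independent of $(G,X)$. The average profile of the conditional laws of $X$ given $G$ is

$$h_G(t)=h(t)+I(G;Y_t),$$

and it also satisfies (3). Put $u_G=\mathbb E[X\mid G]$ and

$$T_G(t)=h_G(t)-t\,h_G'(0),\qquad h_G'(0)=\sum_i\mathbb E\,\psi(u_{G,i}).$$

Thus $T_G(t)$ is the total correlation of the revealed bits given $G$.

Let $\imath=\log\big(\Pr[Y_t\mid G]/\Pr[Y_t]\big)$ be the information density, and let $\Xi=\imath+\log f(Y_t)-L_{u_G}(Y_t)$. Their means are $I(G;Y_t)$ and $T_G(t)$. Since $e^{L_u}$ has mean one under $U_t$, both $e^{-\imath}$ and $e^{-\Xi}$ have mean at most one. Their negative parts therefore have mean at most one, and

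$$\mathbb E\,\imath_+\le I(G;Y_t)+1,\qquad\Pr[\imath<-a]\le e^{-a},\qquad\mathbb E\,\Xi_+\le T_G(t)+1. \tag{5}$$

### A.2. Cues Spread over a Large Set

The second part of the next lemma is a form of the spreading inequality of Ahlswede & Gács (1976).

**Lemma A.1.** *For every $t$, $\ \mathbb E_X\operatorname{Var}_S\log f(Y_t)\le2h(1)$. Moreover, suppose that every pattern in the support of $\nu$ has its cue $Y_p$ in a set $D$ with probability at least $\kappa$. Then*

$$\log\frac1{U_p(D)}\le h(p)+\log\frac1\kappa+\sqrt{\frac{2h(1)}\kappa}.$$

*Proof.* Efron–Stein bounds the mean variance by $t(1-t)\sum_i\mathbb E\log^2(1+v_i^SX_i)$. Since $z\log^2z\le(z-1)^2$, the $i$th expectation is at most $\mathbb E(v_i^S)^2\le2\mathbb E\psi(v_i^S)$. Now apply (3).

For the second claim, draw $X\sim\nu$ and then a cue $Y'$ conditioned to lie in $D$. Its law is supported on $D$ and has density at most $f/\kappa$. Comparing the resulting lower and upper bounds on its relative entropy gives

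$$\log(1/U_p(D))\le\mathbb E\log f(Y')+\log(1/\kappa).$$

Conditioning on an event of probability at least $\kappa$ moves a mean by at most $\sqrt{\operatorname{Var}/\kappa}$. Hence $\mathbb E\log f(Y')\le h(p)+\sqrt{2h(1)/\kappa}$. ∎

### A.3. Decomposition into Weakly Correlated Components

The next proof uses the envelope viewpoint on strong data processing (Anantharam et al., 2013).

**Lemma A.2.** *For $0<t<\theta<1$ there is an observation $G$ with*

$$I(G;Y_t)\ge\theta I(G;X),\qquad T_G(t)\le t\theta\,T_G(1).$$

*Consequently,*

$$(\theta-t)I(G;X)+t(1-\theta)T_G(1)\le t\,h(1)-h(t). \tag{6}$$

*Proof.* Choose $G$ to maximize $I(G;Y_t)-\theta I(G;X)$. Up to a constant, this is the average of a continuous function of the conditional law of $X$. By compactness and Carathéodory's theorem, the maximum is attained by a finite-valued $G$. The maximum is nonnegative, which gives the first inequality.

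Condition on a value of $G$. Every further observation $G'$ satisfies $I(G';Y_t)\le\theta I(G';X)$, since otherwise refining $G$ would increase the objective. Take $G'$ to be a fresh sample from the law of $X_i$ given $X_{<i}$. Writing $Y=Y_t$, we get

$$I(X_i;Y_{<i})=I(G';Y_{<i})\le\theta I(G';X)=\theta I(X_i;X_{<i}).$$

By the chain rule, the total correlations at levels $t$ and $1$ are $t\sum_iI(X_i;Y_{<i})$ and $\sum_iI(X_i;X_{<i})$. Averaging over $G$ gives the second inequality. Finally, (6) follows from the identity

$$t\,h(1)-h(t)=\big[I(G;Y_t)-tI(G;X)\big]+\big[tT_G(1)-T_G(t)\big].\qquad∎$$

### A.4. Sampling a Small Set of Templates

The next lemma is the usual covering argument (cf. Wyner, 1975).

**Lemma A.3.** *Let $F$ be a set of pairs $(g,y)$ on which $\imath\le a$. There is a list of $\lceil e^a\rceil$ values of $G$ such that, with probability at least $\frac12\Pr[(G,Y_t)\in F]$, some listed $g$ has $(g,Y_t)\in F$.*

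*Proof.* Put $q(y)=\Pr[(G,y)\in F\mid Y_t=y]$. An independent sample $g$ of $G$ satisfies $(g,y)\in F$ with probability at least $e^{-a}q(y)$. A list of $\lceil e^a\rceil$ independent samples therefore succeeds with probability at least $1-e^{-q(y)}\ge q(y)/2$. Average over $y$ and fix a list. ∎

**Corollary A.4.** *Assume (H3) at level $t$. Fix $\omega>0$, and let $0\le a_0\le H-1$ with $a_0=O(\beta)$. Then for any observation $G$,*

$$\Pr\big[\imath\le a_0,\ L_{u_G}(Y_t)\ge\imath+\omega\beta\big]\to0.$$

*Proof.* By (5) we may assume $\imath\ge-\omega\beta/2$. Cover the remaining range by $O(1)$ intervals $[a-\omega\beta/2,a]$ with $0\le a\le a_0$. On the part of the event belonging to one interval, $L_{u_G}(Y_t)\ge a+\omega\beta/2$. By Lemma A.3 and (H3), half the probability of that part is at most $(4/\alpha)\lceil e^a\rceil e^{-a-\omega\beta/2}+o(1)=o(1)$. ∎

## B. Theoretical Results on the Constructions

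Let $Q=\sum_{i\notin S}\log(1+m_iX_i^J)$ be the score on one cue. Suppose that $Q\ge\eta b$ with high probability and that $Q_-/b$ is bounded in $L^2$. Then $\mathbb E(\eta b-Q)_+=o(b)$. Jensen's and Markov's inequalities give $R(M,X^J)\ge(\eta-o(1))b$ with high probability. It therefore suffices to prove these two facts about $Q$. Any randomness in the design can be fixed afterwards by averaging.

### B.1. Hebbian Weights on a Scaffold: Proof of Theorem 4.1

Fix $0<\alpha<\varepsilon/4$ and set

$$\tau^2=2(1-\alpha)b,\qquad k=\Big\lfloor\frac{(1-2\alpha)p^db}{(1-p)\log2}\Big\rfloor,\qquad n=\binom{N-k}{d}.$$

The hypothesis gives $\rho:=P2^{-k}/n\le e^{-\Omega(b)}$. Also $1/n\le e^{-\Omega(b)}$, because $b=O(\log N)$.

Let $\phi(y)=n^{-1/2}\big(\prod_{i\in A}y_i\big)_A$, where $A$ ranges over the $d$-subsets of the last $N-k$ coordinates. For each address $a$ define

$$W_a=Z_a+\tau\sum_{\mu:\ X^\mu\text{ has address }a}\phi(X^\mu),$$

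where the $Z_a$ are independent standard Gaussian vectors.

**Storage.** Expand $|W-Z|^2/\tau^2$. The diagonal terms sum to $P$. The terms for distinct unordered pairs of patterns are centered and uncorrelated, with variance $O(1/n)$. Hence $|W-Z|^2=(1+o(1))\tau^2P$ with high probability.

Given the patterns, let $\Lambda$ be the density of $W$ with respect to the standard Gaussian law. Then $\log\Lambda(W)$ is Gaussian with mean $|W-Z|^2/2$ and variance $|W-Z|^2$. It is thus at most $B'=(1-\alpha/2)B$ with high probability.

Draw in advance a list of $\lfloor e^B\rfloor$ standard Gaussian arrays. The encoder accepts each independently with probability $e^{-B'}\Lambda\,\mathbf 1\{\Lambda\le e^{B'}\}$, and stores the index of the first one accepted. Some array is accepted with high probability. The joint law of that array and the patterns is within $o(1)$ in total variation of the joint law of $W$ and the patterns. We may therefore bound $R$ using $W$ itself.

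**Cross-talk.** Condition on $J$, on $x=X^J$ and on its cue $y$. For a fixed vector $\xi$ with $|\xi|\le1$, let $\chi_a(\xi)$ be the sum of $\langle\phi(X^\mu),\xi\rangle$ over the other patterns with address $a$. This is a sum of independent centered variables, with total variance at most $\rho|\xi|^2$. Hypercontractivity for degree-$d$ polynomials and Rosenthal's inequality give

$$\mathbb E\,\chi_a(\xi)^{2j}\le C_{j,d}\big(\rho^j+\rho\, n^{1-j}\big).$$

Sum over the $2^k=e^{O(b)}$ addresses and take $j$ large but fixed. It follows that $\max_a|\chi_a(\xi)|$ has $L^2$ norm $e^{-\Omega(b)}$.

**Recovering the address.** Among the addresses compatible with $y$, let $\hat a$ maximize $\langle W_a,\phi(y)\rangle$. With high probability $|\phi(y)|^2=p^d+o(1)$, and there are at most $\exp((1-2\alpha+o(1))p^db)$ candidates.

Divide their scores by $|\phi(y)|$. Up to negligible cross-talk, the scores are independent standard Gaussians, with the true address shifted by $\sqrt{2(1-\alpha+o(1))p^db}$. The largest wrong score is at most $\sqrt{2(1-2\alpha+o(1))p^db}$ with high probability. So $\hat a$ is correct with high probability.

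Predict $m_i=(1-\alpha)\hat a_i$ on the hidden address bits. With high probability this scores

$$(1-p+o(1))\,k\log(2-\alpha)=(p^d-O(\alpha))\,b.$$

**Recovering the other bits.** For each remaining hidden bit put $w_i=\tau\langle W_{\hat a},\partial_i\phi(y)\rangle$. Predict $m_i=\tanh w_i$ if $|w|^2\le2\tau^2$, and otherwise abstain on these bits.

The vectors $\partial_i\phi(y)$, for hidden $i$, have disjoint supports and equal norms. Their signed sum $\xi=\sum_ix_i\partial_i\phi(y)$ is the restriction of $\phi(x)$ to the sets with exactly one hidden coordinate. Thus $|\xi|\le1$, and $|\xi|^2=d(1-p)p^{d-1}+o(1)$ with high probability.

At the true address, with high probability,

$$\langle x,w\rangle=\tau\langle W_{\hat a},\xi\rangle=(1+o(1))\tau^2|\xi|^2,\qquad|w|^2=(1+o(1))\tau^2|\xi|^2.$$

To see the second estimate, split $w$ into three parts. The Gaussian part has $\Theta(N)$ independent coordinates of equal variance, and supplies the stated value. The part due to $x$ has squared norm $O(b^2/N)$. The cross-talk has expected squared norm at most $\tau^4\rho=o(1)$.

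Since $\log(1+x_i\tanh w_i)\ge x_iw_i-w_i^2/2$, these bits score at least $(1-\alpha-o(1))\,d(1-p)p^{d-1}b$.

Finally, we always have

$$Q\ge-k\log(1/\alpha)-\tau^2-\tau\max_a|\langle W_a,\xi\rangle|,$$

and the right side has $L^2$ norm $O(b)$. Letting $\alpha\to0$ completes the proof. ∎

### B.2. Fingerprints: Proof of Lemma 4.2

Fix $\alpha>0$ with $(1-\alpha)(1+\varepsilon)>1$, and let $k=\lfloor(1-\alpha)b/((1-p)\log2)\rfloor\le N$. Hash the $2^k$ addresses independently into a set of size $q=\lfloor Pe^{b-1}\rfloor$. Store the set of hashes of the patterns' addresses. This takes at most $(eq/P)^P\le e^B$ states.

Given a cue, list the compatible addresses whose hash is stored. The true address is always listed. If it is the only one, output its hidden bits with certainty. Abstain in every other case and on all other bits. Thus $Q\ge0$.

With high probability the cue reveals $(p+o(1))k$ address bits. The probability that another stored pattern agrees with them is then at most $P2^{-(p+o(1))k}=o(1)$. There are $e^{(1-\alpha+o(1))b}$ compatible addresses, and each unstored one has a stored hash with probability at most $P/q=O(e^{-b})$. So the list is a singleton and $Q=(1-\alpha+o(1))b$ with high probability. Let $\alpha\to0$. ∎

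## C. Theoretical Results on the Cliff

In C.2 and C.3, the constants $C,C_1,C_2,\dots$ depend only on $p$. The rates of the $o(\cdot)$ terms may depend on all fixed parameters.

### C.1. From a Memory to a Distribution: Proof of Lemma 5.1

Let $\mu_M$ be the law of $X^J$ given $M$. Independence of the patterns gives

$$\mathbb E\log\frac{\mu_M(X^J)}{U(X^J)}=I(M;X^J)\le\frac1P\sum_{j=1}^PI(M;X^j)\le b.$$

The negative part of this logarithm has mean at most one. Put

$$A_M=\big\{x:\ R(M,x)\ge\eta b,\ \ \mu_M(x)\le e^{(1+\alpha/2)b}U(x)\big\}.$$

Markov's inequality gives $\mathbb E\,\mu_M(A_M)\ge\alpha/3-o(1)$. Hence $\mu_M(A_M)\ge\alpha/4$ with probability bounded away from zero. For any such $M$, the law $\nu=\mu_M(\cdot\mid A_M)$ satisfies (H1) and (H2). By (3) and (4), $\eta b\le h(1)\le\beta$. As $\alpha$ is arbitrary, $\eta^*\le1$.

For (H3), consider the sets $D=\{y:\max_{u\in\mathcal D}L_u(y)\ge a\}$ with $|\mathcal D|\le e^H$. Each is a union of at most $e^H$ halfspaces in the $2N$ features $\mathbf 1\{y_i=\pm1\}$. (A weight of $-\infty$ can be replaced by a large negative number.) By Sauer's lemma, these sets cut out at most $\exp(O(Ne^H\log(P/N)))=e^{o(P)}$ subsets of any $P$ points.

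Give each stored pattern its own independent cue $Y^j$ at level $t$. These cues are independent with law $U_t$. The Vapnik–Chervonenkis inequality shows that

$$\Delta=\sup_D\Big|\frac1P\sum_j\mathbf 1\{Y^j\in D\}-U_t(D)\Big|$$

has mean $o(1)$. We can therefore choose $M$ so that both $\mu_M(A_M)\ge\alpha/4$ and $\mathbb E[\Delta\mid M]=o(1)$. For this $M$ and every $D$,

$$\Pr[Y^J\in D\mid M]\le U_t(D)+o(1)\le|\mathcal D|e^{-a}+o(1).$$

Since $\nu\le(4/\alpha)\mu_M$, (H3) follows. ∎

### C.2. Near-Optimal Recall Produces a Scaffold: Proof of Lemma 5.3

By (H1), (H2) and (4), we have $h(1)\le\beta$ and $(1-p)h'(p)\ge(1-\delta)\beta$. Therefore

$$h(p)+\int_p^1\big(h'(t)-h'(p)\big)\,dt=h(1)-(1-p)h'(p)\le\delta\beta. \tag{7}$$

Let $S,S'$ be independent revealed sets at level $p$, and let $Y$ be the cue on $S$. Their union has level $t_1=1-(1-p)^2$. By (7) and convexity, $h'(t_1)-h'(p)\le\delta\beta/(1-p)^2$. Comparing each set with the union through (2) gives

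$$\mathbb E|v^S-v^{S'}|^2\le C\delta\beta. \tag{8}$$

**An observation of the prediction vector.** Put $\lambda=\delta^{-1/2}$ and $G=(S',\sqrt\lambda\,v^{S'}+Z)$, where $Z$ is an independent standard Gaussian vector. Comparing with a Gaussian centered at $\sqrt\lambda\,v^S$ gives

$$I(G;X\mid Y)\le\tfrac\lambda2\,\mathbb E|v^{S'}-v^S|^2\le C\sqrt\delta\,\beta.$$

By (3), $I(G;Y)\le h_G(p)\le p(\beta+I(G;X))$. Since $I(G;X)=I(G;Y)+I(G;X\mid Y)$, we obtain

$$I(G;X)\le s+C\sqrt\delta\,\beta. \tag{9}$$

The I-MMSE identity (Guo et al., 2005) states that, for a square-integrable vector $V$, the derivative of $I(V;\sqrt\lambda V+Z)$ in $\lambda$ is half the minimum mean-square error of estimating $V$. That error is nonincreasing in $\lambda$. Applying this given $S'$,

$$\mathbb E\big|v^{S'}-\mathbb E[v^{S'}\mid G]\big|^2\le2I(G;X)/\lambda\le C\sqrt\delta\,\beta. \tag{10}$$

**The cue determines $u_G$.** Let $w_i=\mathbb E[X_i\mid G,S,X_{S\setminus i}]$. By (3),

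$$(1-p)h_G'(p)\le h(1)-h(p)+I(G;X\mid Y).$$

Using (7) and the convexity argument behind (2), we get

$$\mathbb E|w-v^S|^2\le2\big(h_G'(p)-h'(p)\big)\le C\sqrt\delta\,\beta.$$

With (8) and (10), this shows that $w$ is within mean squared distance $C\sqrt\delta\beta$ of a function of $G$. The closest such function is $\mathbb E[w\mid G]=u_G$. Hence

$$\mathbb E|u_G-v^S|^2\le C\sqrt\delta\,\beta. \tag{11}$$

**The pattern fits $u_G$.** For every $\omega>0$ there is $C_\omega$ such that

$$\psi(m')\ge(1-\omega)\psi(m)-C_\omega(m-m')^2\qquad\text{on }[-1,1]^2.$$

Indeed, $\psi(m)/m^2$ extends to a positive continuous function. This settles the case where $|m-m'|$ is a sufficiently small multiple of $|m|$, and $\psi(m)\le m^2$ settles the other case.

Write $o_\delta(1)$ for a quantity that tends to zero with $\delta$, uniformly in $N$. By (11) and $h'(p)\ge(1-\delta)(\beta+s)$, we have $h_G'(0)\ge\beta+s-o_\delta(1)\beta$. Then (9) gives

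$$T_G(1)=h(1)+I(G;X)-h_G'(0)\le o_\delta(1)\beta.$$

Also, $\beta-\log f(X)$ is nonnegative with mean at most $\delta\beta$, and $\mathbb E|u_G|^2\le2h_G(1)\le C\beta$.

Fix $K=K(p)\ge30/(1-p)$ sufficiently large, and take $\delta_0$ sufficiently small. By (5) at level one and Markov's inequality, $(G,X)$ satisfies all of the following with probability at least $1/2$:

$$\imath\le K\beta-1,\qquad|u_G|^2\le K\beta,\qquad L_{u_G}(X)\ge\imath+\beta/2,\qquad\mathbb E_S|u_G-v^S|^2\le C\sqrt\delta\,\beta.$$

By (1) and Corollary A.4, adding the condition $\imath>s$ costs only $o(1)$ in probability.

Lemma A.3 now gives at most $e^{K\beta}$ templates. They serve patterns of total mass at least $1/4-o(1)$, each with a template $u(x)$ that satisfies (S1) and the two norm bounds above. Discard the unused templates. Let $\Gamma$ consist of the pairs for which $|u(x)-v^S|^2\le2C\sqrt\delta\beta$. Then $\pi(\Gamma)\ge1/8-o(1)$. Since $v^S$ depends only on the cue, (S2) holds with $r=C\delta^{1/4}$. ∎

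### C.3. Scaffolds Sharpen: Proof of Theorem 5.4

Fix an $r$-scaffold. The *mass* $m(A)$ of a set of patterns is the $\pi$-probability of the pairs $(x,y)\in\Gamma$ with $x\in A$. The *ball* of radius $\ell$ about a template $z$ is $\{x:|u(x)-z|\le\ell\sqrt\beta\}$. Deleting a pattern or a cue means removing its pairs from $\Gamma$.

**Step 1: Balls of constant radius are light.** Define $\sigma=\sigma(p)<1$ by $\sigma(s+\beta/2)=s+\beta/3$. Concavity of the logarithm gives $L_{\sigma u}\ge\sigma L_u$. On complete patterns,

$$L_{\sigma u}(x)=\sum_ix_i\operatorname{artanh}(\sigma u_i)+\tfrac12\sum_i\log(1-\sigma^2u_i^2).$$

So for $u,z\in\mathcal D$, the difference $L_{\sigma u}-L_{\sigma z}$ is affine in $x$. Its linear part has norm at most $C|u-z|$, and its constant term is at most $C\sqrt\beta\,|u-z|$ in absolute value. Apply Hoeffding's inequality, (H1), and a union bound over $e^{2K\beta}$ pairs. After deleting mass $o(1)$,

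$$|L_{\sigma u}(x)-L_{\sigma z}(x)|\le C_1\sqrt\beta\,|u-z|\qquad\text{for all }u,z\in\mathcal D.$$

Put $r_*=1/(12C_1)$. Every pattern in the ball of radius $r_*$ about $z\in\mathcal D$ then satisfies

$$L_{\sigma z}(x)\ge s+\beta/4. \tag{12}$$

Call $z\in\mathcal D$ *heavy* if its ball of radius $r_*/2$ has mass greater than $e^{-s-\varepsilon'\beta}$. Take a maximal family of heavy templates at mutual distances greater than $r_*\sqrt\beta$. Their balls of radius $r_*/2$ are disjoint, so the family has at most $e^{s+\varepsilon'\beta}\le e^H$ members. Every pattern with a heavy template satisfies (12) for some member. By (H3) and $\varepsilon'\le1/8$, these patterns have mass $o(1)$. Delete them.

**Step 2: Pruning.** Fix $\kappa>0$ with $\pi(\Gamma)\ge4\kappa$ for large $N$. Repeatedly delete any of the following:

- a pattern $x$ with $\pi(\Gamma\mid X=x)<\kappa$;
- a cue $y$ whose pairs in $\Gamma$ have total probability below $\kappa U_p(y)$;
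- a class $\{x:u(x)=z\}$ of mass below $\kappa e^{-K\beta}$.

Each kind of deletion removes at most $\kappa$ in total, so $\pi(\Gamma)\ge\kappa$ at the end. From now on we consider only surviving patterns, cues and templates.

Let $A$ be a nonempty union of classes, and let $D(A)$ be the set of cues paired with it. Let $\nu_A$ be the law of $X$ given $(X,Y_p)\in\Gamma$ and $X\in A$, and let $h_A$ be its profile. The density of $\nu_A$ is at most $e^\beta/m(A)=e^{O(\beta)}$. Lemma A.1 and (3) give, uniformly in $A$,

$$\log\frac1{U_p(D(A))}-o(\beta)\le h_A(p)\le p\Big(\beta+\log\frac1{m(A)}\Big). \tag{13}$$

**Step 3: Balls grow.** Let $A_j$ be the ball of radius $jr$ about a surviving template, and write $m(A_j)=e^{-\varphi_j}$. By (S2), every pair whose cue lies in $D(A_j)$ has its pattern in $A_{j+1}$. Hence

$$m(A_{j+1})\ge\kappa\,U_p(D(A_j)). \tag{14}$$

Together with (13), this gives $\varphi_{j+1}\le p(\beta+\varphi_j)+o(\beta)$. The fixed point of this recursion is $s$, and $\varphi_0\le K\beta+O(1)$. So $\varphi_j\le s+(Kp^j+o(1))\beta$.

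Set

$$k=\lfloor r_*/(20r)\rfloor,\qquad\zeta=2Kp^k.$$

Combining the growth bound with Step 1, every surviving template satisfies

$$s+\varepsilon'\beta\le\varphi_j\le s+\zeta\beta\qquad(k\le j\le10k). \tag{15}$$

This is impossible once $r$ is so small that $\zeta<\varepsilon'$, which proves the second assertion of the theorem.

For the first assertion, note that $\zeta/r^2\to0$ as $r\to0$, at a rate depending only on $p$. We take $r_0$ small enough that $k\ge1$ and that $\zeta$ meets the requirements below.

**Step 4: Each cell needs few templates.** Choose a maximal family of surviving templates at mutual distances greater than $2kr\sqrt\beta$, and call them centers. Assign each class to a nearest center. This partitions the patterns into *cells*. Each cell contains the ball $A_k$ about its center and lies in the ball $A_{2k}$.

Call two cells *neighbors* if they share a cue, so that every cell neighbors itself. All neighbors of a cell lie in its ball $A_{6k+1}$. By (15), each cell has at most $e^{\zeta\beta}$ neighbors, and there are at most $e^{s+\zeta\beta}$ cells.

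Fix a cell $A$. Equations (13)–(15) give, for large $N$,

$$\nu_A\le e^{\beta+s+\zeta\beta}U,\qquad h_A(p)\ge\varphi_{2k+1}-o(\beta)\ge s. \tag{16}$$

Thus $h_A(1)\ge s/p=\beta+s$ and $p\,h_A(1)-h_A(p)\le\zeta\beta$. Apply (6) to $\nu_A$ with $t=p$ and $\theta=(1+p)/2$. We obtain an observation with

$$I(G;X)+T_G(1)\le C\zeta\beta.$$

The log density of $\nu_A$ is at most $\beta+s+\zeta\beta$ and has mean at least $\beta+s$. Moreover, $\mathbb E|u_G|^2\le2h_G(1)\le3(\beta+s)\le K\beta/10$ for small $\zeta$. By (5) and Markov's inequality, with probability at least $1/2$,

$$\imath\le C\zeta\beta,\qquad L_{u_G}(X)\ge\beta+s-C\zeta\beta,\qquad|u_G|^2\le K\beta.$$

Apply Lemma A.3, discard unused templates, and multiply the rest by $1-\zeta$. This gives a set $\mathcal D_A$ of at most $e^{C_2\zeta\beta}$ templates. On at least a quarter of the mass of $A$, it gives an assignment $u'(x)\in\mathcal D_A$ with

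$$L_{u'(x)}(x)\ge\beta+s-C_2\zeta\beta. \tag{17}$$

For small $\zeta$, the assignment $u'$ satisfies (S1), and the union of all the $\mathcal D_A$ has at most $e^{K\beta}$ members.

**Step 5: Cues resolve the new templates.** Let $\mathcal N_A$ be the union of $\mathcal D_{A'}$ over the neighbors $A'$ of $A$. It has at most $e^{(C_2+1)\zeta\beta}$ members.

For $u,w\in\mathcal N_A$, define the template $u\circ w$ by averaging $\operatorname{artanh}u_i$ and $\operatorname{artanh}w_i$ and applying $\tanh$. Its one-bit law is the normalized geometric mean of the two one-bit laws. The normalizing constant is

$$\tfrac12\sqrt{(1+u_i)(1+w_i)}+\tfrac12\sqrt{(1-u_i)(1-w_i)}\le1-(u_i-w_i)^2/8.$$

Therefore, for a cue $y$ with revealed set $S$,

$$L_{u\circ w}(y)\ge\tfrac12\big(L_u(y)+L_w(y)\big)+\tfrac18\sum_{i\in S}(u_i-w_i)^2. \tag{18}$$

Draw $X\sim\nu_A$ and an unconditioned cue $Y$ at level $p$. For a sufficiently large $C_3$, we claim that the following hold with high probability, uniformly in $A$:

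1. If $u'(X)$ is defined, then $L_{u'(X)}(Y)\ge s-C_3\zeta\beta$.
2. For all $u,w\in\mathcal N_A$, $\ L_{u\circ w}(Y)\le s+C_3\zeta\beta$.
3. For all $u,w\in\mathcal N_A$, $\ \sum_{i\in S}(u_i-w_i)^2\ge\frac p2|u-w|^2-C_3\zeta\beta$.

For the first, condition on $X$. By (17), the mean of $L_{u'(X)}(Y)$ is at least $s-C_2\zeta\beta$. Its variance is at most $K\beta/\zeta^2$, because $|u'_i|\le1-\zeta$. Chebyshev's inequality applies.

For the second, Markov's inequality and a union bound show that the violating cues form a set $D$ with $U_p(D)\le e^{-s-2\zeta\beta}$. Suppose $\Pr[Y\in D]\ge2\kappa'$ for a fixed $\kappa'>0$. The patterns whose cue lies in $D$ with probability at least $\kappa'$ then have $\nu_A$-measure at least $\kappa'$. Condition on them and apply Lemma A.1, (3) and (16). The result is $\log(1/U_p(D))\le s+p\zeta\beta+o(\beta)$, a contradiction for large $N$.

For the third, put $a_i=(u_i-w_i)^2/4\in[0,1]$. Then $\mathbb E\exp(-\sum_{i\in S}a_i)\le\exp(-\frac p2\sum_ia_i)$. So each pair fails with probability at most $e^{-C_3\zeta\beta/4}$, and a union bound finishes the claim.

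By Step 2, the law $\pi$ conditioned on $\Gamma$ and on $X\in A$ is at most $1/\kappa$ times the law just considered. The three properties therefore hold on all but $o(1)$ of the mass of $\Gamma$. Let $\Gamma'$ consist of the pairs in $\Gamma$ for which they hold and $u'(x)$ is defined. Then $\pi(\Gamma')\ge(1/4-o(1))\pi(\Gamma)$.

Suppose $(x,y),(x',y)\in\Gamma'$, and let $A$ be the cell of $x$. The cell of $x'$ is a neighbor of $A$, so $u'(x)$ and $u'(x')$ both lie in $\mathcal N_A$. Substituting the three properties into (18) gives

$$|u'(x)-u'(x')|^2\le C_4\zeta\beta.$$

For $r\le r_0(p)$ we have $C_4\zeta\le r^2/4$. Hence $u'$ and $\Gamma'$ form an $(r/2)$-scaffold. Neither $\kappa$ nor $\varepsilon'$ entered the choice of $r_0$. ∎

## D. Sparse Cues: Proof of the Upper Bound in Theorem 6.1

Since $\eta^*\le1$, we may assume $p<\varepsilon^3/100$. Suppose efficiency $\eta>0$ is achieved. Put

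$$t=(1+\varepsilon/2)p,\qquad\theta=4t/\varepsilon,$$

so that $t<\theta<1$. Apply Lemma 5.1 at level $t$. Since $\log(P/N)\ge pb/((1-p)(1-\varepsilon))$, we can choose $\alpha\le1/24$ so small that $a_0:=p\beta/(1-\varepsilon)\le H-1$ for large $N$. Fix $\omega>0$.

**Almost every cue has large density.** Let

$$A=\{x:\ \mathbb E[\log f(Y_t)\mid X=x]\le(t-p)\eta b-\omega\beta\}.$$

Suppose $\nu(A)>0$. By (H2), (4) and convexity, the profile of $\nu(\cdot\mid A)$ at level $t$ is at least $(t-p)\eta b$. Its cue density is at most $f/\nu(A)$, so the same profile is at most $(t-p)\eta b-\omega\beta+\log(1/\nu(A))$. Hence $\nu(A)\le e^{-\omega\beta}$. The variance bound in Lemma A.1 now gives, with high probability,

$$\log f(Y_t)\ge\tfrac12\varepsilon p\eta b-2\omega\beta. \tag{19}$$

**Templates explain almost all of that density.** Take $G$ from Lemma A.2. By (3),

$$I(G;Y_t)\le t\big(\beta+I(G;X)\big)\le t\beta+\tfrac\varepsilon4I(G;Y_t).$$

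It follows that

$$I(G;Y_t)\le\frac{t\beta}{1-\varepsilon/4}\le(1-\varepsilon/4)a_0,\qquad I(G;X)\le\frac{I(G;Y_t)}\theta\le\frac\beta3.$$

Consequently

$$T_G(t)\le t\theta\,h_G(1)\le12p^2\beta/\varepsilon. \tag{20}$$

**Comparison.** By (5) and Markov's inequality, $\Pr[\imath\le a_0]\ge\varepsilon/4-o(1)$. By Corollary A.4, on all but $o(1)$ of this event we have $L_{u_G}(Y_t)<\imath+\omega\beta$. Together with (19), this gives $\Xi\ge\frac12\varepsilon p\eta b-3\omega\beta$ with probability at least $\varepsilon/4-o(1)$. By (5) and (20),

$$\big(\varepsilon/4-o(1)\big)\big(\tfrac12\varepsilon p\eta b-3\omega\beta\big)\le12p^2\beta/\varepsilon+1.$$

Divide by $b$, let $N\to\infty$, and then let $\omega\to0$. We obtain $\eta\le96(1+\alpha)p/\varepsilon^3\le100p/\varepsilon^3$. ∎
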